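# A short proof of a corrected convergence theorem for ISO learning in the unity reflex loop

Claude

*Autonomous unpublished manuscript*

A reflex answers a disturbance after a delay, and isotropic sequence order (ISO) learning is meant to replace it by an earlier reaction. Porr and Wörgötter stated that, in a unity reflex loop with orthogonal filters, this learning converges whenever the disturbance is shorter than the loop delay. We show that the statement is false as it stands and give a short proof of a corrected version. We use their model, in which the reflex weight is fixed and the other weights change slowly from trial to trial. For an orthogonal bank of resonators and a short disturbance, one evaluation of a Laplace transform gives a necessary and sufficient condition for convergence. The condition holds if the disturbance keeps one sign and the delay is less than half of every resonator's period. Neither restriction can be dropped. For short disturbances of one sign we also prove convergence without orthogonality, provided the filters are linearly independent and the delay is small enough for the given bank and reflex gain.

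**Keywords:** temporal sequence learning, differential Hebbian learning, control theory, delayed feedback, inverse controller

## 1. Introduction

An agent which receives advance warning of a disturbance can act before its reflex is triggered. ISO learning tries to acquire such an action by correlating filtered sensor signals with the derivative of the motor output (Porr & Wörgötter 2003a). Since the output returns to the sensors, it is not obvious that the weights settle.

The main theorem of Porr & Wörgötter (2003b, §3), a paper we call PW, addresses this question. It assumes a unity reflex loop with delay $\tau$, orthogonal filters, and a disturbance lasting less than $\tau$. It concludes that learning opposes every perturbation of the weights, and hence converges.

This statement cannot be proved at its printed strength, because a single resonator driven by a single pulse can violate it (§4a). We prove the following instead, for slow trial-by-trial learning in the same loop.

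- For resonators, the filters of PW, we keep these hypotheses, add none, and determine exactly when the conclusion holds (Theorem 1(i)).
- We show that it always holds if, in addition, the disturbance has one sign and $\tau$ is less than half of every resonator's period (Theorem 1(ii)). This bound is sharp.
- For short disturbances of one sign, we allow general filters and replace orthogonality by an explicit bandwidth condition (Theorem 2).

The reason for the short proof is that, once the disturbance has ended, a resonator rings as a pure damped exponential. Correlating a signal with an exponential is the same as evaluating its Laplace transform at one point.

## 2. The neural circuit

Signals vanish for $t<0$, and capital letters denote Laplace transforms. The disturbance $d\neq0$ is a finite real measure, so δ-pulses are allowed, although we write it as a function. We call it *short* if it is supported in $[0,\ell]$ for some $\ell<\tau$, and *one-signed* if $d\ge0$ or $d\le0$.

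The disturbance passes through $N$ filters, giving the predictive inputs $u_k=h_k*d$. Together with the reflex input $x_0$, these produce the output

$$v=\rho_0x_0+\sum_{k=1}^N\rho_ku_k .\tag{2.1}$$

Each $h_k$ is real and continuously differentiable on $[0,\infty)$, with $h_k(0)=0$, and both $h_k$ and $h_k'$ decay exponentially. The main example is the *resonator*

$$h(t)=\frac1b\,e^{at}\sin bt=\frac1b\operatorname{Im}e^{pt},\qquad H(s)=\frac1{(s-p)(s-p^*)},\tag{2.2}$$

where $p=a+ib$ and $a<0<b$. Its period is $2\pi/b$. For frequency $f$ and quality $Q>1/2$ we have $a=-\pi f/Q$ and $b=\sqrt{(2\pi f)^2-a^2}$.

The ISO rule is $\rho_j'=\mu u_jv'$. As in PW (their Eq. 3.10), the weights are held constant during the response to one disturbance and are then changed by

$$\Delta\rho_j=\mu\int_0^\infty u_j\,v'\,\mathrm dt,\qquad j=1,\dots,N.\tag{2.3}$$

The reflex weight $\rho_0$ stays fixed. We say that learning *converges* if, for every sufficiently small $\mu>0$, the map $\rho\mapsto\rho+\Delta\rho$ has a fixed point which attracts every initial vector $\rho=(\rho_1,\dots,\rho_N)$.

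## 3. Behavioural feedback

### (a) The reflex loop

In the unity loop the disturbance arrives with a lag $T\ge0$, is added to the motor output, and reaches the reflex sensor after the delay $\tau$:

$$x_0(t)=v(t-\tau)+d(t-T-\tau),\qquad \rho_0=-r,\quad 0<r<1.\tag{3.1}$$

By Eqs. 2.1 and 3.1, the reflex is silent exactly when $\sum_k\rho_ku_k(t)=-d(t-T)$, that is, when

$$\sum_k\rho_kH_k=-e^{-sT}.\tag{3.2}$$

This is the inverse controller. A finite bank of our filters cannot realise it exactly, since only the left side tends to zero along the imaginary axis. Convergence therefore refers to an equilibrium of the learning rule (see also §4c).

Solving the loop gives $v=v_0+\sum_k\rho_ky_k$, where $v_0(t)=\sum_{n\ge1}(-r)^nd(t-T-n\tau)$ and

$$y_k(t)=u_k(t)-r\,y_k(t-\tau)=\sum_{n\ge0}(-r)^nu_k(t-n\tau),\qquad Y_k=\frac{H_kD}{1+re^{-s\tau}}.\tag{3.3}$$

The functions $u_k$ and $y_k$ are Lipschitz, vanish at $t=0$, and decay exponentially together with their derivatives. Eq. 2.3 becomes

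$$\Delta\rho=\mu\,(g+M\rho),\qquad M_{jk}=\int_0^\infty u_j\,y_k'\,\mathrm dt .\tag{3.4}$$

Here $g_j=-\int u_j'v_0\,\mathrm dt$ does not depend on $\rho$. For short $d$ it is well defined, because $v_0$ is a finite measure on $[\tau,\infty)$, where $u_j'$ is bounded and continuous.

The bank is *orthogonal* if $M$ is diagonal. This is the condition of PW (their Eq. 3.18), written in the time domain. Each trial then multiplies a perturbation of $\rho_j$ by $1+\mu M_{jj}$. Hence learning with an orthogonal bank converges if and only if every $M_{jj}$ is negative. In that case $\rho_j\to-g_j/M_{jj}$ geometrically for $0<\mu<2/\max_j|M_{jj}|$.

### (b) The weight change of a resonator

Let $d$ be short and let $h_j$ be a resonator. We drop the index and put $m=M_{jj}$ and $z=e^{p\tau}$. The disturbance is over by time $\tau$, so

$$u(t+\tau)=\frac1b\operatorname{Im}\big[zD(p)\,e^{pt}\big]\qquad(t\ge0).$$

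We insert $y'(t)=u'(t)-ry'(t-\tau)$ into Eq. 3.4. Since $\int_0^\infty uu'\,\mathrm dt=0$,

$$m=-r\int_0^\infty u(t+\tau)\,y'(t)\,\mathrm dt=-\frac rb\operatorname{Im}\Big[zD(p)\int_0^\infty e^{pt}y'(t)\,\mathrm dt\Big].$$

The last integral is $-pY(-p)$, and Eq. 2.2 gives $-pH(-p)=1/(4|a|)$. By Eq. 3.3,

$$\boxed{\;m=-\frac r{4|a|b}\,\operatorname{Im}\frac{z\,D(p)\,D(-p)}{1+rz}\;}\tag{3.5}$$

For a δ-pulse we have $D(p)D(-p)=1$, and the sign can be read off at once:

$$m=-\frac{r\,e^{a\tau}}{4|a|b\,|1+rz|^2}\,\sin b\tau .\tag{3.6}$$

### (c) Disturbances of one sign

Now let $d$ be any short one-signed disturbance, and let $b\tau<\pi$. We show that $m<0$. Replacing $d$ by $-d$ does not change $m$, so we take $d\ge0$. The numerator in Eq. 3.5 is $AB$, where

$$A=zD(p)=\int e^{p(\tau-t)}d(t)\,\mathrm dt,\qquad B=D(-p)=\int e^{pt}d(t)\,\mathrm dt .$$

A positively weighted average of non-zero numbers in a sector of opening less than $\pi$ is non-zero and stays in that sector. Thus $\arg A$ and $\arg B$ lie in $[0,b\tau]$. We claim that

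$$0<\arg(1+rz)<\arg(1+z)\le\arg(A+B)\le\arg A+\arg B\le b\tau .\tag{3.7}$$

The first two inequalities hold because $\operatorname{Im}z>0$ and $0<r<1$. The fourth holds because $\arg(A+B)$ lies between $\arg A$ and $\arg B$. The other two follow from

$$\cosh px=\cosh ax\,\cos bx+i\sinh ax\,\sin bx .\tag{3.8}$$

For the third inequality, write

$$A+B=2e^{p\tau/2}\int\cosh\big(p(t-\tau/2)\big)\,d(t)\,\mathrm dt,\qquad 1+z=2e^{p\tau/2}\cosh(p\tau/2).$$

On $|x|\le\tau/2$, Eq. 3.8 gives $\arg\cosh px=-\arctan(\tanh|ax|\,\tan|bx|)\in(-\pi/2,0]$. This is smallest at $|x|=\tau/2$, so the argument of the integral is at least $\arg\cosh(p\tau/2)$.

For the last inequality, symmetry in $t_1,t_2$ gives

$$AB/z=\iint\cosh\big(p(t_1-t_2)\big)\,d(t_1)\,d(t_2)\,\mathrm dt_1\mathrm dt_2 .$$

By Eq. 3.8 the imaginary part is at most zero, since $a<0$ and $b|t_1-t_2|<\pi$. The argument $\arg A+\arg B-b\tau$ of this number lies in $(-\pi,\pi)$, so it too is at most zero.

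Eq. 3.7 shows that $AB/(1+rz)$ has its argument strictly between $0$ and $\pi$. Hence $m<0$, and we have proved the following.

**Theorem 1.** *Consider the learning rule 2.3 in the unity loop 3.1, with a short disturbance and an orthogonal bank of resonators. Let $p_j=a_j+ib_j$ be as in Eq. 2.2, and put $z_j=e^{p_j\tau}$.*

*(i) Learning converges if and only if*

$$\operatorname{Im}\frac{z_jD(p_j)D(-p_j)}{1+rz_j}>0\qquad\text{for every }j.$$

*For a δ-pulse this means that $\sin b_j\tau>0$ for every $j$.*

*(ii) If the disturbance is one-signed and $b_j\tau<\pi$ for every $j$, then learning converges.*

Since $b_j<2\pi f_j$, the frequency condition in (ii) is met whenever $f_j\tau\le1/2$. The numerical study of PW (their Fig. 5) uses a δ-pulse and $f_j\tau\le0.1$, so Eq. 3.6 proves that the diagonal is negative, as observed there.

### (d) Filters which are not orthogonal

Resonator banks are usually not orthogonal, and PW treat that case numerically. We now allow any filters as in §2. For $c\in\mathbb R^N$ put $G_c(\omega)=\omega^2\,|\sum_kc_kH_k(i\omega)|^2$, and suppose that

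$$\int_{|\omega|>\pi/\tau}G_c\,\mathrm d\omega<\Big(\frac{1-r}{1+r}\Big)^2\int_{|\omega|<\pi/(2\tau)}G_c\,\mathrm d\omega\qquad\text{for all }c\ne0 .\tag{3.9}$$

Let $d$ be short and one-signed. Rescaling $d$ multiplies $M$ by a positive number, so we take $D(0)=1$. We apply Parseval's identity to Eq. 3.4 and take the real part:

$$c^{\mathsf T}Mc=-\frac{r\tau}{2\pi}\int_{-\infty}^\infty G_cW\,\mathrm d\omega,\qquad W(\omega)=\frac{|D(i\omega)|^2}{|1+re^{i\omega\tau}|^2}\,\frac{\sin\omega\tau}{\omega\tau}.$$

We have $|D(i\omega)|\le1$ everywhere. For $|\omega\tau|\le\pi/2$ we also have $|D(i\omega)|\ge\int\cos(\omega(t-\tau/2))\,d(t)\,\mathrm dt\ge1/\sqrt2$. Therefore

$$W\ge\begin{cases}\dfrac1{\pi(1+r)^2},&|\omega\tau|\le\pi/2,\\[2mm]0,&\pi/2<|\omega\tau|\le\pi,\\[1mm]-\dfrac1{\pi(1-r)^2},&|\omega\tau|>\pi .\end{cases}$$

Eq. 3.9 now gives $c^{\mathsf T}Mc<0$ for $c\neq0$, so $c^{\mathsf T}Mc\le-\gamma|c|^2$ for some $\gamma>0$. Consequently

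$$|c+\mu Mc|^2\le\big(1-2\mu\gamma+\mu^2\|M\|^2\big)|c|^2,$$

and the learning map is a contraction for $0<\mu<2\gamma/\|M\|^2$.

Both integrals in Eq. 3.9 are quadratic forms in $c$. As $\tau\to0$, the left one tends to zero and the right one tends to $2\pi\int(\sum_kc_kh_k')^2\,\mathrm dt$, uniformly on $|c|=1$. Since $h_k(0)=0$, this limit is positive definite when the filters are linearly independent. We have obtained our second result.

**Theorem 2.** *In the unity loop, learning with any bank satisfying Eq. 3.9 converges for every short one-signed disturbance. For a fixed gain $r$ and a fixed linearly independent bank, Eq. 3.9 holds for all sufficiently small $\tau$.*

## 4. Counterexamples

The first two examples use one resonator, so orthogonality holds automatically.

### (a) A resonator which is too fast

Take $\tau=1$, $Q=1$, $f=\sqrt3/2$ and a δ-pulse. Then $b\tau=3\pi/2$, and Eq. 3.6 gives $m>0$. The equilibrium weight exists, but every perturbation of it grows geometrically, for every $r\in(0,1)$ and every $\mu>0$. This refutes the statement of PW.

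In fact, whenever $b\tau\ge\pi$, convergence fails for some short non-negative disturbance. If $\sin b\tau\le0$, a δ-pulse gives $m\ge0$. Otherwise $b\tau>2\pi$, and $d(t)=\delta(t)+\delta(t-\pi/b)$ is short. It has

$$D(p)D(-p)=2-2\cosh(a\pi/b)<0,$$

which reverses the sign in Eq. 3.6 and gives $m>0$. Thus a resonator has $m<0$ for all short one-signed disturbances *if and only if* $b\tau<\pi$.

### (b) A disturbance which changes sign

Fix any resonator, gain and delay. The four functions $e^{\pm at}\cos bt$ and $e^{\pm at}\sin bt$ are linearly independent on $[0,\tau)$. A real combination of four suitably placed δ-pulses can therefore give $(D(p),D(-p))$ any prescribed value in $\mathbb C^2$. Choose $D(p)=1$ and $D(-p)=-i(1+rz)/z$. Eq. 3.5 gives $m=r/(4|a|b)>0$. Hence no restriction on the resonator and the loop can secure convergence for all short disturbances.

### (c) An exact inverse controller

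PW perturb weights which are supposed to solve the inverse-controller equation, although their argument uses only that these weights are an equilibrium. One might try to save the statement by admitting other filters, such as pure delays, for which Eq. 3.2 has an exact solution $\hat\rho$. This also fails.

Suppose only that the $u_k$ and $u_k'$ are square integrable on the real line, and that $d$ is short. Then $w=\sum_k\hat\rho_ku_k=-d(\cdot-T)$ lasts less than $\tau$, and

$$\hat\rho^{\mathsf T}M\hat\rho=\sum_{n\ge0}(-r)^n\int w(t)\,w'(t-n\tau)\,\mathrm dt=0 .$$

The term $n=0$ is the integral of a derivative, and in the other terms the supports are disjoint. Since $\hat\rho\ne0$, the matrix $M$ cannot be diagonal with negative diagonal entries.

## 5. Discussion

The argument of PW passes to the frequency domain and returns by Plancherel's theorem. It then pairs the autocorrelation of $u$ with the derivative of an infinite train of δ-pulses, and keeps only the pulse at $t=0$ (their Eqs. 3.21–3.26). That term equals $\int uu'\,\mathrm dt$, which is zero. The whole weight change comes from the discarded terms, because the filter rings on after a short disturbance has ended. In §3b the recursion for $y$ collects all these terms into the single number $Y(-p)$. Theorem 1 needs no frequency integral, autocorrelation function or differentiated pulse train. For a δ-pulse its proof is complete at Eq. 3.6.

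The closest earlier work is PW and the companion analysis by Porr *et al.* (2003). The model and the reduction to diagonal entries are theirs. The vanishing of the self-correlation term, and explicit weight changes for resonators in the open loop, go back to Porr & Wörgötter (2003a). Evaluating a transform at the mirror image of a pole is a standard device of linear systems theory. We know of no earlier statement of Eq. 3.5 or of the sharp half-period bound.

Later studies have addressed neighbouring problems. Porr & Wörgötter (2006) improve stability by changing the rule so that it correlates inputs only. Kulvicius *et al.* (2010) give analytical solutions for simple closed-loop agents, and Kolodziejski *et al.* (2010) analyse differential Hebbian learning in recurrent linear networks. In spiking networks, plasticity is known to select connections according to their delay and the frequency of oscillation (Kerr *et al.* 2013). The idea behind Theorem 2, that energy at stabilising frequencies should outweigh energy at destabilising ones, is that of the Riedle–Kokotović criterion for slow adaptation (see Kokotović *et al.* 1985). We have only made it explicit for this loop. None of these results is needed in our proofs.

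Our theorems concern the unity loop, with a fixed reflex and with weights frozen within each trial. They establish convergence to a unique equilibrium. They do not estimate how closely that equilibrium approximates the inverse controller.
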